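\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}

\title{Minimax Goodness-of-Fit Testing with Complete Conditionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In high dimensions, goodness-of-fit tests need exponentially many independent samples. Kernelized complete conditional Stein discrepancies (\textsc{kcc-sd}s) try to avoid this by redrawing coordinates from their conditionals. We determine how many conditional draws are needed. We assume only that both densities on $[0,1]^d$ have complete conditionals that are $s$-H\"older and bounded below, so either may have exponentially many modes. Up to logarithmic factors, the minimax number of draws at total variation distance $\eps$ is $d^2\eps^{-2}+d^{1+1/(4s)}\eps^{-2-1/(2s)}$ when one coordinate is redrawn at a time. It is $d^{1/2+1/(4s)}\eps^{-2-1/(2s)}$ when blocks can be redrawn. The second rate is also the rate for product densities, so with block conditionals arbitrary dependence costs only logarithmic factors. Both rates are attained with univariate kernels, for every $s>0$.
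\end{abstract}

\section{Introduction}

A goodness-of-fit test compares a known density $p$ with a density $q$ that can only be sampled. Such tests are used to check samplers, variational approximations and fitted models. In high dimensions one would like two properties.
\begin{enumerate}
\item \textbf{Uniform power.} The test detects every smooth $q$ at distance $\eps$ from $p$, whatever the dependence between the coordinates.
\item \textbf{Few draws.} Its cost grows slowly with the dimension $d$.
\end{enumerate}
With independent samples these conflict. Testing $s$-H\"older densities takes of order $\eps^{-2-d/(2s)}$ samples \cite{ingster,arias}. This applies to every test, including those based on kernelized Stein discrepancies \cite{chwialkowski,liu}.

Singhal, Han, Lahlou and Ranganath \cite{singhal} proposed to redraw one coordinate from its complete conditional under $q$, and to compare the draws with a univariate kernel. They proved that the resulting \textsc{kcc-sd} vanishes only when $q=p$, and they described a version that redraws blocks. In their experiments the power did not fall with the dimension. They left open how efficient such tests are relative to other methods.

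We answer this question in minimax form, with no assumption of mixing, log-concavity or graphical structure. Up to logarithmic factors, the numbers of draws are as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
Access to $q$ & Minimax number of draws\\
\midrule
independent samples & at least $2^{d/20}\eps^{-2}$\\
samples and complete conditionals & $d^2\eps^{-2}+d^{1+1/(4s)}\eps^{-2-1/(2s)}$\\
block complete conditionals & $d^{1/2+1/(4s)}\eps^{-2-1/(2s)}$\\
\bottomrule
\end{tabular}
\end{center}
Complete conditionals thus restore the one-dimensional exponent of $\eps$. Blocks save a further factor of at least $\sqrt d$, and for $s>1/2$ they make the cost sublinear in the dimension.

Each upper bound needs a change to \textsc{kcc-sd}. Score-based discrepancies evaluated at samples from $q$ can miss wrong weights on separated modes \cite{wenliang}. Our first test therefore evaluates complete conditionals along a path from a sample of $q$ to a sample of $p$. Our second test reveals the coordinates of a sample in random order and redraws the hidden block, while keeping the kernels univariate. The main difficulty is that $q$ may have strong correlations at unknown moments of this process, and these inflate the variance of the statistic. We prove that excess variance must be followed by a gain in Hellinger distance, and that a large discrepancy stays visible until the target's own marginals move.

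\paragraph{Related Work.}
Conditional sampling has been studied on finite domains \cite{crs}, where block draws are called subcube queries \cite{bc}. Canonne et al.\ \cite{ccklw} test uniformity on $\{0,1\}^d$ with $\widetilde O(\sqrt d/\eps^2)$ queries, by testing means after random restrictions. Our block test follows that general plan. Chen and Marcussen \cite{cm} test uniformity over $k$ letters with $\widetilde O(k^{21}\sqrt d/\eps^2)$ queries. Adar, Fischer and Levi \cite{afl} handle general targets with $\widetilde O(d/\eps^2)$ queries. On large alphabets they condition on sets of values, which complete conditionals do not provide.

For single coordinates, Blanca et al.\ \cite{blanca} give a test with cost nearly linear in $d$ when the target satisfies approximate tensorization of entropy. Gay et al.\ \cite{gay} treat mixtures of such targets. These results concern discrete distributions. Section~\ref{sec:setting} explains why binning the data does not give our rates.

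We use several known ideas. The kernels are those of Neyman's smooth test \cite{neyman}, and the allocation of draws is Levin's \cite{levin}. The path between two samples comes from Brook's lemma \cite{brook}, and we analyze it by forward and backward martingales in the spirit of \cite{lz}. The block proof uses the Hellinger process \cite{js} and the argument of the pinning lemma \cite{montanari,rt}. Lemma~\ref{lem:replica} is akin to Talagrand's positivity principle for overlaps \cite{talagrand}. The lower bounds use Ingster's random bumps \cite{ingster}, and the one for products has a discrete counterpart in \cite{bgkv}.

\section{Testing with Complete Conditionals}\label{sec:setting}

Fix $s>0$ and $L\ge2$, and put $r=\lceil s\rceil-1$. A density $\pi$ on $[0,1]$ is \emph{admissible} if $\pi\ge1/L$ and
\[
\max_{i\le r}\|\pi^{(i)}\|_\infty+\sup_{z\ne z'}\frac{|\pi^{(r)}(z)-\pi^{(r)}(z')|}{|z-z'|^{s-r}}\le L .
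\]
Let $\cP$ be the set of positive densities $q$ on $[0,1]^d$ whose complete conditionals $q(\cdot\mid x_{-j})$ are all admissible. Mixtures of admissible densities are admissible. Hence $\cP$ contains every mixture of products of admissible densities, with any number of components. For the same reason, \emph{under any $q\in\cP$, the density of one coordinate given any subset of the others is admissible}. We use this throughout.

A \emph{draw} specifies a block $F\subset[d]$ and values $x_{-F}$, and returns a fresh sample from $q(x_F\mid x_{-F})$. Draws may be chosen adaptively. The \emph{block model} allows every $F$. The \emph{coordinate model} allows only singletons and $F=[d]$.

Write $H^2(q,p)=1-\int\sqrt{qp}$. A test \emph{succeeds at distance $\eps$} if it rejects with probability at most $1/10$ when $q=p$, and with probability at least $9/10$ for every $q\in\cP$ at distance at least $\eps$. We prove upper bounds for $H$ and lower bounds for total variation. Since $\mathrm{TV}\le\sqrt2H$, the rates hold for both.

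\paragraph{Binning loses the signal.}
Let $p=1$ and $q=1+4\eps\cos(2\pi\sum_jx_j)$. Then $\mathrm{TV}(q,p)\ge\eps$, and $q\in\cP$ for small $\eps$. Averaging over $k$ equal bins per coordinate shrinks the cosine by a factor of at least $e^{d/k^2}$. Binning therefore needs $k$ of order $\sqrt d$, however smooth the densities are. For fixed $\eps$, our rates require kernels of rank about $d^{1/(2s)}$, which is much smaller when $s>1$. The tests below condition on exact values.

\paragraph{Notation.}
Let $d\ge2$ and $\eps\le1/2$. The positive constants $c,C$ depend only on $s$ and $L$, and may change from line to line. For a small constant $c_1$, let $k$ be the least power of two with
\begin{equation}\label{eq:k}
dk^{-2s}\le c_1\eps^2,\qquad\text{and put}\qquad D=dk,\qquad\Lambda=\lceil C_0\log(d/\eps)\rceil .
\end{equation}
The constant $C_0$ is chosen last. Thus $\Lambda$ exceeds every other constant times $\log(d/\eps)$, and $e^{-\Lambda}$ is negligible against each fixed power of $d\Lambda/\eps$ that appears.

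\section{Hybrid and Block Discrepancies}

\paragraph{Definition.}
For a power of two $l$, let $\mathcal V_l$ be the functions on $[0,1]$ that are polynomials of degree at most $r$ on each of $l$ equal cells. For admissible $\pi$, let $\Pi_l$ be the orthogonal projection in $L^2(\pi)$ onto $\{f\in\mathcal V_l:\int f\pi=0\}$, and let $\kappa_\pi^l$ be its kernel. This is a Stein kernel: each such $f$ equals $(\pi g)'/\pi$ for a function $g$ that vanishes at $0$ and $1$.

Fix $F$ and $x_{-F}$. Let $\mu=p(\cdot\mid x_{-F})$ and $\nu=q(\cdot\mid x_{-F})$, with univariate marginals $\mu_j,\nu_j$. Put $\kappa_j=\kappa^l_{\mu_j}$ and
\[
K(x,y)=\sum_{j\in F}\kappa_j(x_j,y_j),\qquad
\cS=\cS_l(\nu,\mu)=\E_{\nu\otimes\nu}K,\qquad
\sigma_\mu^2=\E_{\mu\otimes\mu}K^2,\qquad
\sigma_\nu^2=\E_{\nu\otimes\nu}K^2 .
\]
For $F=\{j\}$, averaging $\cS$ over $x_{-j}\sim q$ and summing over $j$ gives the \textsc{kcc-sd} of \cite{singhal} with this Stein kernel. The resolution is $l=k$ unless stated otherwise.

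\paragraph{Hybrid KCC-SDs control the Hellinger distance.}
For independent $X\sim q$ and $Y\sim p$, define
\[
\cS_l^{\rm hyb}=\sum_{j=1}^d\E\,\cS_l\big(q(\cdot\mid Y_{<j},X_{>j}),\,p(\cdot\mid Y_{<j},X_{>j})\big).
\]

\begin{proposition}\label{prop:hybrid}
For all $p,q\in\cP$,
\[
H^2(q,p)\le C\log(2k)\sum_{l=1,2,4,\dots,k}(1+dl^{-2s})\,\cS_l^{\rm hyb}+Cdk^{-2s}.
\]
\end{proposition}

Appendix~\ref{app:coord} gives the proof. Only low frequencies carry the full factor $d$, and this produces the two terms of the coordinate rate.

\paragraph{Excess variance implies a gain in Hellinger distance.}
For a block, estimating $\cS$ takes about $(\sigma_\mu+\sigma_\nu)/\cS$ draws, and $\sigma_\nu$ is unknown. Let $B$ contain each $j\in F$ independently with probability $1-e^{-w}$. With $\nu_B,\mu_B$ the marginals on $B$, put
\[
h(w)=\E_BH^2(\nu_B,\mu_B),\qquad\rho=\sum_{w=1,1/2,\dots,2^{-\Lambda}}\frac{h(w)}w .
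\]

\begin{lemma}\label{lem:var}
For all $p,q\in\cP$, $F$ and $x_{-F}$, we have $\sigma_\nu\le16\sigma_\mu+\Lambda^2(\sqrt D+\rho)$.
\end{lemma}

\paragraph{Large discrepancies persist under conditioning.}
Let $g(x)=\E_{Y\sim\nu}K(x,Y)$, so that $\E_\nu g=\cS$.

\begin{lemma}\label{lem:replica}
Let $0<b\le c/k$, and let $B$ contain each $j\in F$ independently with probability $b$. Draw $X\sim\nu$, and then a fresh $Y\sim\nu(\cdot\mid X_B)$. The event
\[
g(X)\ge\cS/2\quad\text{and}\quad\sum_{j\in F\setminus B}\kappa_j(X_j,Y_j)<c\,\cS-C(bD+\Lambda/b)
\]
has probability at most $5e^{-\Lambda}$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Goodness-of-Fit Tests}

A \emph{location} consists of a block $F$, values $x_{-F}$, a resolution $l$, and a possibly empty list of at most $d+1$ extra kernels. The \emph{check of size $m$} at a location uses fresh draws from $\nu$ in two ways.
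\begin{enumerate}
\item Form $8\Lambda$ independent copies of $U=m^{-2}\sum_{i,i'\le m}K(X^{(i)},Y^{(i')})$, each from $2m$ draws. Reject if more than half exceed $2\sigma_\mu/m$.
\item Draw $m\Lambda$ pairs. Reject if, for some extra kernel $K'$, more than $3\Lambda$ pairs have $K'>(m\,\E_{\mu\otimes\mu}K'^2)^{1/2}$.
\end{enumerate}
The \emph{test with budget $N$} runs, for each $m=1,2,4,\dots,N$, the check of size $m$ at $N/m$ independent random locations. It rejects if any check does. Budgets are rounded up to powers of two. It remains to choose the locations.

\paragraph{Testing with complete conditionals.}
Draw $X\sim q$ and $Y\sim p$. Choose $j\in[d]$ and $l\in\{1,2,4,\dots,k\}$ uniformly. Use $F=\{j\}$ and $x_{-F}=(Y_{<j},X_{>j})$, with no extra kernels.

\begin{theorem}\label{thm:coord}
For every $p\in\cP$, this test with $N=\Lambda^4(d^2+d\sqrt k)/\eps^2$ succeeds at Hellinger distance $\eps$. The number of draws is at most
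\[
C\big(d^2\eps^{-2}+d^{1+1/(4s)}\eps^{-2-1/(2s)}\big)\log^7(d/\eps).
\]
\end{theorem}

\paragraph{Testing with block conditionals.}
Draw $X\sim q$ and reveal each coordinate at an independent exponential time of rate one. Let $F_t$ be the set still hidden at time $t$. A subscript $t$ refers to the block $F_t$ and the values $X_{-F_t}$, as in $\mu_t$, $\cS_t$ and $\sigma_{\mu,t}$. With $\varphi$ an orthonormal basis of $\mathcal V_k$ in $L^2(dz)$, put
\[
M_t=\big(\E_p[\varphi(X_j)\mid X_{-F_t}]\big)_{j\le d},\qquad v_t=\sigma_{\mu,t}+\sqrt D .
\]
Divide time into \emph{stages} by $\tau_0=0$ and
\[
\tau_{n+1}=\inf\Big\{t>\tau_n:\ \int_{\tau_n}^tv_{t'}\,dt'\ge1\ \text{ or }\ |M_t-M_{\tau_n}|^2\ge\sqrt D\Big\}.
\]
Let $n_0=2\Lambda\lceil2\Lambda\sqrt D\rceil$. For $\tau_n\le t<\tau_{n+1}$ and $n<n_0$, put
\[
\lambda_t=v_t+\frac1{\tau_{n+1}-t+e^{-\Lambda}},
\]
and put $\lambda_t=0$ for $t\ge\tau_{n_0}$. This weight favors times when the target has strong correlations and times just before its marginals move. Each stage lasts at most $D^{-1/2}$ and has weight at most $2\Lambda$, so $\int\lambda_t\,dt\le\Lambda^4\sqrt D$.

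Choose $t$ with density $\lambda_t/(\Lambda^4\sqrt D)$, and run no check with the remaining probability. Use the block $F_t$, the values $X_{-F_t}$ and the resolution $k$. The extra kernels are those of earlier times, restricted to the current block:
\[
K_{t_0,t}(x,y)=\sum_{j\in F_t}\kappa^k_{\mu_{t_0,j}}(x_j,y_j),\qquad t_0\le t .
\]

\begin{theorem}\label{thm:block}
For every $p\in\cP$, this test with $N=\Lambda^{23}\sqrt D/\eps^2$ succeeds at Hellinger distance $\eps$. The number of draws is at most
\[
C\,d^{1/2+1/(4s)}\eps^{-2-1/(2s)}\log^{26}(d/\eps).
\]
\end{theorem}

The two theorems are proved in Appendices~\ref{app:coord} and~\ref{app:block}.

\section{Relative Efficiency}

No adaptive test improves either rate by more than logarithmic factors.

\begin{theorem}\label{thm:lower}
Let $L$, $d$ and $1/\eps$ exceed constants that depend only on $s$. Consider tests that succeed at total variation distance $\eps$.
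\begin{enumerate}
\item[(a)] For the uniform target, the block model needs $c\,d^{1/2+1/(4s)}\eps^{-2-1/(2s)}$ draws, even if $q$ is known to be a product.
\item[(b)] For the uniform target, the coordinate model needs $c\,d^{1+1/(4s)}\eps^{-2-1/(2s)}/\sqrt{\log(d/\eps)}$ draws.
\item[(c)] For some $p\in\cP$, the coordinate model needs $c\,d^2\eps^{-2}$ draws, and a test using only independent samples needs $c\,2^{d/20}\eps^{-2}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:lower} gives the proof. Up to logarithms, the gain of blocks over single coordinates is therefore $\sqrt d+d^{3/2-1/(4s)}\eps^{1/(2s)}$. The target in (c) has many separated modes, and its alternatives change their weights.

\section{Discussion}

We determined the minimax cost of nonparametric goodness-of-fit testing with complete conditionals and with block conditionals, up to logarithmic factors. Smoothness along each coordinate suffices, and univariate kernels are optimal in both models.

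The results count draws from $q$ and do not bound computation. The first test samples from $p$, and the second uses its univariate and bivariate conditional marginals. Both tasks can be hard given only an unnormalized density, and \cite{blanca} proves computational hardness for a discrete analogue. We have not optimized the logarithms or run experiments. It remains open whether the lower bound on the conditional densities can be removed, and how accurate learned conditionals must be to keep these rates.

\section*{Broader Impact}

This work is theoretical. It indicates which kind of access to a sampler makes that sampler cheap to validate. Passing either test carries no guarantee for alternatives outside the stated class.

\appendix

\section{Kernels and Checks}

We use the following Chernoff bound. If $Y_i\in[0,b]$ are adapted, then except with probability $e^{-\Lambda}$,
\begin{equation}\label{eq:chernoff}
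\sum_iY_i\le2\sum_i\E[Y_i\mid\text{past}]+b\Lambda .
\end{equation}
It follows from $e^y\le1+2y$ on $[0,1]$ and Markov's inequality.

\paragraph{Univariate kernels.}
The kernel $\kappa^l_\pi+1$ reproduces $\mathcal V_l$, so it vanishes unless both arguments lie in the same cell. A polynomial of degree at most $r$ with unit $L^2(\pi)$ norm on a cell is bounded there by $C\sqrt l$. Hence
\begin{equation}\label{eq:kernel}
|\kappa^l_\pi|\le Cl,\qquad\int|\kappa^l_\pi(z,z')|\,dz'\le C,\qquad\int\kappa_\pi^l(z,z')^2\,dz'\le Cl .
\end{equation}
Let $\pi_1,\pi_2$ be admissible and put $f_i=\pi_i/\pi-1$. These functions have mean zero under $\pi$ and H\"older norm at most $C$. Taylor expansion on each cell and the definition of $\kappa^l_\pi$ give
\begin{equation}\label{eq:approx}
\|f_i-\Pi_lf_i\|_{L^2(\pi)}\le Cl^{-s},\qquad\E_{\pi_1\otimes\pi_2}\kappa^l_\pi=\langle\Pi_lf_1,\Pi_lf_2\rangle_{L^2(\pi)} .
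\end{equation}

\paragraph{Blocks.}
Bivariate marginal densities are at most $L^2$, and $H^2$ is at most the $\chi^2$ divergence. So \eqref{eq:kernel} and \eqref{eq:approx} give
\begin{equation}\label{eq:crude}
\cS\le C|F|,\qquad\sigma_\mu^2,\sigma_\nu^2\le C(|F|l+|F|^2),\qquad\sum_{j\in F}H^2(\nu_j,\mu_j)\le\cS+C|F|l^{-2s}.
\end{equation}
Let $\Phi_j$ be an orthonormal basis of the range of $\Pi_l$ in $L^2(\mu_j)$, and put $\Phi(x)=(\Phi_j(x_j))_{j\in F}$. With $u=\E_\nu\Phi$ and $\Sigma=\E_\nu\Phi\Phi^\top$,
\[
K(x,y)=\langle\Phi(x),\Phi(y)\rangle,\qquad\cS=|u|^2\le\|\Sigma\|_\HS=\sigma_\nu,\qquad g=\langle u,\Phi\rangle,\qquad\E_\nu g^2\le\sigma_\nu\cS .
\]

\paragraph{Checks.}
Given a location, let $\delta$ be the largest $1/m$, over all powers of two $m$, for which the check of size $m$ rejects with probability at least $1/2$. Put $\delta=0$ if there is no such $m$ or no check is run.

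\begin{lemma}\label{lem:check}
\emph{(i)} If $\cS>0$, then $\delta\ge\cS/(128(\sigma_\mu+\sigma_\nu))$.

\emph{(ii)} If $m$ is a power of two and some extra kernel satisfies $K'>(m\E_{\mu\otimes\mu}K'^2)^{1/2}$ with $\nu\otimes\nu$-probability at least $10/m$, then $\delta\ge1/m$.

\emph{(iii)} For the budgets in Theorems~\ref{thm:coord} and~\ref{thm:block}, the test uses at most $\Lambda^3N$ draws and has level at most $1/10$. Its power is at least $9/10$ if $\E\delta\ge\Lambda/N$.
\end{lemma}

\begin{proof}
The statistic $U$ is the inner product of two independent averages of $\Phi$. It has mean $\cS$ and variance at most $2\sigma_\nu\cS/m+\sigma_\nu^2/m^2$. If $m\ge64(\sigma_\mu+\sigma_\nu)/\cS$, Chebyshev's inequality gives $U\ge\cS/2>2\sigma_\mu/m$ with probability at least $3/4$. This proves (i). In (ii) the count is binomial with mean at least $10\Lambda$.

If $q=p$, each copy of $U$ exceeds its threshold with probability at most $1/4$, and each pair exceeds its threshold with probability at most $1/m$. By Hoeffding's inequality and \eqref{eq:chernoff}, a check rejects with probability at most $(d+2)e^{-\Lambda}$. There are at most $2N$ checks, which gives the level. A check of size $m$ and its location use at most $19m\Lambda$ draws, for a total of at most $19N\Lambda\log_2(2N)$.

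Finally, the checks are independent. Their rejection probabilities sum to at least
\[
\sum_{m\le N}\frac N{2m}\Pr(\delta=1/m)\ge\frac N2\Big(\E\delta-\frac1N\Big)\ge\frac{\Lambda-1}2 .\qedhere
\]
\end{proof}

\section{Testing with Complete Conditionals}\label{app:coord}

\begin{proof}[Proof of Proposition~\ref{prop:hybrid}]
Let $W=\log\frac{q(X)p(Y)}{p(X)q(Y)}$. By the symmetry that exchanges the two arguments,
\[
H^2(q,p)\le H^2(q\otimes p,p\otimes q)=\E\big[(1-e^{-W/2})^2;\,W>0\big]\le\E\min(1,W^2).
\]
Put $\pi_j=p(\cdot\mid Y_{<j},X_{>j})$, $f_j=q(\cdot\mid Y_{<j},X_{>j})/\pi_j-1$ and $h_j=\log(1+f_j)$. Changing $X$ into $Y$ one coordinate at a time gives $W=\sum_j(h_j(X_j)-h_j(Y_j))$.

Let $b_j$ be the density of $X_j$ given $X_{>j}$, and $b_j'$ that of $Y_j$ given $Y_{<j}$. Both are admissible. Then
\begin{align*}
W={}&\sum_j\Big(h_j(X_j)-\int h_jb_j\Big)-\sum_j\Big(h_j(Y_j)-\int h_jb'_j\Big)\\
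&+\sum_j\int(h_j-f_j)(b_j-b_j')+\sum_j\int f_j(b_j-b_j').
\end{align*}
Let $V=\sum_j\|f_j\|^2_{L^2(\pi_j)}$. By \eqref{eq:approx}, $\E V\le\cS_k^{\rm hyb}+Cdk^{-2s}$. Also $|h_j|\le C|f_j|$ and $|h_j-f_j|\le Cf_j^2$.

Given $Y$, the first sum is a martingale in decreasing $j$. Given $X$, the second is a martingale in increasing $j$. Each has second moment at most $C\E V$. The third is at most $CV$ in absolute value. As $\min(1,z^2)\le|z|$, these three sums contribute at most $C\E V$ to $\E\min(1,W^2)$.

The $j$th term of the last sum is $\langle f_j,e_j\rangle_{L^2(\pi_j)}$, where $e_j=(b_j-b_j')/\pi_j$. Expand it along the nested projections $\Pi_1,\Pi_2,\dots,\Pi_k$. Applying \eqref{eq:approx} to both functions gives
\[
|\langle f_j,e_j\rangle|\le C\sum_ll^{-s}\|\Pi_lf_j\|+Ck^{-2s}.
\]
By Cauchy--Schwarz, the last sum has second moment at most $Cd\log(2k)\sum_ll^{-2s}\cS^{\rm hyb}_l+Cd^2k^{-4s}$. Since $dk^{-2s}\le1$, the result follows.
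\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coord}]
Suppose $H(q,p)\ge\eps$. By \eqref{eq:k} and Proposition~\ref{prop:hybrid}, $\sum_l(1+dl^{-2s})\cS_l^{\rm hyb}\ge c\eps^2/\Lambda$. For $l\le k$ we have $dl^{1/2-2s}\le\max(d,\sqrt k)$, so $\sqrt l(1+dl^{-2s})\le2(d+\sqrt k)$. For a singleton block, \eqref{eq:crude} and Lemma~\ref{lem:check}(i) give $\delta\ge c\cS_l/\sqrt l$. Therefore
\[
\E\delta\ge\frac c{\Lambda d}\sum_l\frac{\cS^{\rm hyb}_l}{\sqrt l}\ge\frac{\eps^2}{\Lambda^3d(d+\sqrt k)},
\]
and Lemma~\ref{lem:check}(iii) applies.
\end{proof}

\section{Variance and Persistence}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Write $\sigma=\sigma_\nu$ and assume $\sigma>\Lambda^2\sqrt D$. Then \eqref{eq:crude} forces $k\le d$, so $k\le\sqrt D$. We find a quadratic statistic that separates $\nu$ from $\mu$ and can be estimated from few coordinates. Define
\[
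A_{ij}(x)=\E_{Y\sim\nu}\,\kappa_i(x_i,Y_i)\kappa_j(x_j,Y_j),\qquad Q(x)=\sum_{i,j}A_{ij}(x)=\Phi(x)^\top\Sigma\,\Phi(x).
\]
The matrix $A(x)$ is positive semidefinite, and $A_{ij}$ depends only on $x_i,x_j$. By \eqref{eq:kernel}, $A_{ii}\le Ck$ and $|A_{ij}|\le C$ for $i\ne j$. Moreover
\[
\E_\nu Q=\sigma^2,\qquad\E_\mu Q\le\sigma\sigma_\mu,\qquad0\le Q\le C\sigma D .
\]

\emph{Step 1: the size of $A$.} Let $A^\circ$ be the off-diagonal part of $A$. Orthonormality gives $\sum_{i\ne j}\iint A_{ij}^2\,dx_i\,dx_j\le L^2\sigma^2$. Let $X$ have law $\mu$ or $\nu$. Each coordinate has density at most $L$ given the earlier ones.

Apply \eqref{eq:chernoff} to $Y_j=\sum_{i<j}A_{ij}^2\in[0,Cd]$. The conditional means sum to at most $\sum_iY_i'$, where $Y'_i=L\sum_{j>i}\int A_{ij}(X_i,z)^2dz\in[0,Cd]$. Now apply \eqref{eq:chernoff} to the $Y_i'$. Except with probability $2e^{-\Lambda}$,
\[
\|A^\circ\|_\HS^2\le C\sigma^2+Cd\Lambda\le C\sigma^2 .
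\]
For such $x$ we have $\|A\|_{\rm op}\le C\sigma$, and so
\[
|A^\circ\mathbf 1|^2\le2\|A\|_{\rm op}Q+Cdk^2\le C\sigma(Q+\sigma^2).
\]

\emph{Step 2: subsampling.} Fix $y\in[\sigma^2/2,C\sigma D]$ and put $b=C_2\sigma/y$, for a large constant $C_2$. Note that $c/D\le b\le2C_2/\Lambda^2$. Let $\xi,\xi'$ be independent vectors of independent Bernoulli$(b)$ variables, and put $\widehat Q=b^{-2}\xi^\top A^\circ\xi'$.

For $x$ as in Step 1, $\widehat Q$ has mean $Q-\operatorname{tr}A$, where $0\le\operatorname{tr}A\le CD\le y/8$. Its variance is at most
\[
2|A^\circ\mathbf1|^2/b+\|A^\circ\|_\HS^2/b^2\le y\max(Q,y)/100 .
\]
So with probability at least $3/4$, we have $\widehat Q\ge y/2$ if $Q\ge y$, and $\widehat Q<y/2$ if $Q\le y/4$. A majority vote of $8\Lambda$ independent copies errs with probability at most $e^{-\Lambda}$.

The vote reads each coordinate independently with probability at most $16\Lambda b$. Choose a dyadic $w\in[32\Lambda b,64\Lambda b]$. Then $2^{-\Lambda}\le w\le1$ and $1-e^{-w}\ge16\Lambda b$. The laws of the vote under $\nu$ and $\mu$ therefore have $H^2\le h(w)\le w\rho$. Any two laws and any event satisfy $P_1(E)\le2P_2(E)+4H^2(P_1,P_2)$. Hence
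\[
\nu(Q\ge y)\le2\mu(Q>y/4)+C\Lambda\sigma\rho/y+9e^{-\Lambda}.
\]

\emph{Step 3: integration.} Integrating over $y\in[\sigma^2/2,C\sigma D]$ gives
\[
\sigma^2/2\le8\sigma\sigma_\mu+C\Lambda\sigma\rho\log(CD)+C\sigma De^{-\Lambda}.
\]
Thus $\sigma\le16\sigma_\mu+\Lambda^2\rho+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Put $\beta=b/(1-b)$, so that $\beta|\kappa_j|\le1/2$. We bound the ratio $\ell=\nu_B(X_B)/\prod_{j\in B}\mu_j(X_j)$ from both sides.

\emph{Upper bound.} Given $B$, the triple $(X_B,X_{F\setminus B},Y_{F\setminus B})$ has density $\nu(x)\nu(x_B,y_{F\setminus B})/\nu_B(x_B)$. Averaging over $B$ gives
\[
\E\Big[\ell\prod_{j\in F\setminus B}\big(1-\beta\kappa_j(X_j,Y_j)\big)\Big]=\int\nu(x)\nu(y)\prod_{j\in F}\Gamma_j(dx_j,dy_j),
\]
where
\[
\Gamma_j(dz,dz')=b\,\frac{\delta_z(dz')\,dz}{\mu_j(z)}+\big(1-b-b\kappa_j(z,z')\big)\,dz\,dz'
\]
is a nonnegative measure. For admissible $\pi_1,\pi_2$ and $f_i=\pi_i/\mu_j-1$, equation \eqref{eq:approx} gives
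\[
\int\pi_1(z)\pi_2(z')\,d\Gamma_j=1+b\langle f_1-\Pi_kf_1,\,f_2-\Pi_kf_2\rangle\le1+Ck^{-2s}.
\]
Factor $\nu(x)$ and $\nu(y)$ into successive conditionals and integrate from the last coordinate to the first. The expectation is at most $(1+Ck^{-2s})^d\le e$.

\emph{Lower bound.} Write $g(x)=\sum_jg_j(x_j)$ with $g_j(z)=\int\kappa_j(z,z')\nu_j(z')\,dz'$. Then $|g_j|\le C$, $\int g_j\mu_j=0$ and $\sum_j\int g_j^2\mu_j=\cS$. For a small constant $\gamma$, each $(1+\gamma g_j)\mu_j$ is a density. Hence $\E[\ell^{-1}\prod_{j\in B}(1+\gamma g_j(X_j))]=1$.

\emph{Combining the bounds.} Apply Markov's inequality to both expectations, multiply, and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Except with probability $2e^{-\Lambda}$,
\[
\beta\sum_{j\in F\setminus B}\kappa_j\ge\sum_{j\in B}z_j-\beta^2\sum_{j\in F\setminus B}\kappa_j^2-3\Lambda,\qquad z_j=\gamma g_j(X_j)-\gamma^2g_j(X_j)^2 .
\]
Each of the following fails with probability at most $e^{-\Lambda}$:
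\[
\sum_{j\in F\setminus B}\kappa_j^2\le CD+Ck^2\Lambda,\qquad
\sum_{j\in F}g_j(X_j)^2\le C\cS+C\Lambda,\qquad
\sum_{j\in B}z_j\ge b\sum_{j\in F}(z_j-z_j^2)-\Lambda .
\]
The first is \eqref{eq:chernoff} for $Y$ given $(X,B)$, and the second is \eqref{eq:chernoff} for $X$. The third holds because $\E[\exp(-\sum_Bz_j)\mid X]\le\exp(-b\sum_F(z_j-z_j^2))$.

Since $bk\le c$, these inequalities give
\[
\beta\sum_{j\in F\setminus B}\kappa_j\ge b\gamma g(X)-Cb\gamma^2\cS-Cb^2D-C\Lambda,
\]
with $C$ independent of $\gamma$. Take $\gamma\le1/(4C)$ and divide by $\beta\in[b,2b]$.
\end{proof}

\section{Testing with Block Conditionals}\label{app:block}

Let $\PP$ and $\QQ$ be the laws of the revealing process when $X\sim p$ and $X\sim q$. Let $\cF_t$ be its history up to time $t$. The stages and weights are the same functions of the trajectory under both laws.

\begin{lemma}\label{lem:stages}
Let $T=\log(2d)$. Then $\PP(\tau_{n_0}\le T)\le e^{-\Lambda}$. On every trajectory, if $t\le t'$ lie in one stage, then $(\E_{\mu_{t'}\otimes\mu_{t'}}K_{t,t'}^2)^{1/2}\le Cv_{t'}$.
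\end{lemma}

\begin{proof}
Let $\Phi_t$ be the feature map at time $t$. Admissible densities give equivalent $L^2$ norms. So $\Phi_t$ is a linear image of $(\varphi(x_j))_j$, under a map of norm at most $\sqrt L$.

Under $\PP$, the process $M$ is a martingale with $|M_t|^2\le CD$. Each hidden coordinate is revealed at rate one. By Bessel's inequality, the predictable quadratic variation of $M$ therefore grows at rate
\[
\sum_{j\in F_t}\E_{\mu_t}\big|\E_{\mu_t}[(\varphi(X_i))_i\mid X_j]-M_t\big|^2\ge\big\|\operatorname{Cov}_{\mu_t}\big((\varphi(X_i))_i,\Phi_t\big)\big\|_\HS^2\ge\sigma_{\mu,t}^2/L .
\]
Every completed stage satisfies
\[
1\le\int_{\tau_n}^{\tau_{n+1}}\Big(2\sqrt D+\frac{\sigma_{\mu,t}^2}{\sqrt D}\Big)dt+\frac{|M_{\tau_{n+1}}-M_{\tau_n}|^2}{\sqrt D}.
\]
Given $\cF_{\tau_n}$, the expected number of further stages completed by time $T$ is thus at most $(2T+C)\sqrt D\le\Lambda\sqrt D$. Another $\lceil2\Lambda\sqrt D\rceil$ stages are completed by then with conditional probability at most $1/2$. Iterating $2\Lambda$ times proves the first claim.

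For the second, let $\Psi$ be $\Phi_t$ restricted to $F_{t'}$. The quantity to bound is
\[
\|\E_{\mu_{t'}}\Psi\Psi^\top\|_\HS\le\|\operatorname{Cov}_{\mu_{t'}}\Psi\|_\HS+|\E_{\mu_{t'}}\Psi|^2 .
\]
After centering, $\Psi$ is an image of $\Phi_{t'}$ under a linear map of norm at most $L$. So the first term is at most $L^2\sigma_{\mu,t'}$. The second is at most $L|M_{t'}-M_t|^2\le4L\sqrt D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Let $\eta=H^2(q,p)\ge\eps^2$. Expectations are under $\QQ$. Let $\delta_t$ be the value of $\delta$ at the location of time $t$. It is $\cF_t$-measurable. Put $J=\int\lambda_t\delta_t\,dt$. We show that
\begin{equation}\label{eq:goal}
\E J\ge\Lambda^{-18}\eta .
\end{equation}
Then $\E\delta\ge\Lambda^{-22}\eps^2/\sqrt D$, and Lemma~\ref{lem:check}(iii) gives the theorem.

\emph{Step 1: the Hellinger process.} Put
\[
G_t=\Big(\frac{p(X_{-F_t})}{q(X_{-F_t})}\Big)^{1/2},\qquad a_t=\sum_{j\in F_t}H^2(\nu_{t,j},\mu_{t,j}).
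\]
The process $G$ is bounded, and $G_t^2$ is the density of $\PP$ relative to $\QQ$ on $\cF_t$. Revealing coordinate $j$ multiplies $G$ by a factor of mean $1-H^2(\nu_{t,j},\mu_{t,j})$. So for bounded stopping times $\tau$,
\[
\eta(\tau):=1-\E G_\tau=\tfrac12\E(G_\tau-1)^2=\E\int_0^\tau G_ta_t\,dt .
\]
All coordinates are revealed by time $T$ with probability at least $1/2$, independently of $X$. Hence $\eta(T)\ge\eta/2$.

Also $\E[G_th_t(w)]=\E G_t-\E G_{t+w}$, and $\E G_t$ decreases from $1$ to $1-\eta$. Integrating gives $\E\int_0^\infty G_th_t(w)\,dt\le w\eta$, and so
\begin{equation}\label{eq:maximal}
\E\int_0^\infty G_t\rho_t\,dt\le2\Lambda\eta .
\end{equation}

\emph{Step 2: stopping.} Let $\zeta$ be the minimum of $T$, $\tau_{n_0}$ and the first time that $G_t>2$. We have $G\le2(G-1)^2$ for $G\ge2$. With Cauchy--Schwarz and Lemma~\ref{lem:stages},
\[
\eta(T)-\eta(\zeta)\le\E[G_\zeta;\zeta<T]\le4\eta(\zeta)+e^{-\Lambda/2}.
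\]
Thus $\eta(\zeta)\ge0.09\,\eta$.

Let $\mathcal D=\{J\ge\Lambda^{-7}\}$, and let $\zeta'$ be the first time that the right-continuous martingale $\QQ(\mathcal D\mid\cF_t)$ reaches $\Lambda^{-6}$. By Doob's and Markov's inequalities,
\[
\eta(\zeta)-\eta(\zeta\wedge\zeta')\le2\QQ(\zeta'<\zeta)\le2\Lambda^{13}\E J .
\]
If the right side exceeds $\eta/100$, then \eqref{eq:goal} holds. So assume $\eta(\zeta\wedge\zeta')\ge0.08\,\eta$.

Call $t$ \emph{good} if $t<\zeta\wedge\zeta'$, $\cS_t>0$ and $\rho_t\le\Lambda^2\cS_t$. By \eqref{eq:crude}, $a_t\le\cS_t+C|F_t|k^{-2s}$. Since $G_t\le2$ before $\zeta$ and $\E\int|F_t|\,dt=d$, the second term contributes at most $\eta/100$ to $\eta(\zeta\wedge\zeta')$, by \eqref{eq:k}. By \eqref{eq:maximal}, times with $\rho_t>\Lambda^2\cS_t$ contribute at most $2\eta/\Lambda$ to $\E\int G_t\cS_t\,dt$. Therefore
\[
\E\int\cS_t\mathbf1\{t\text{ is good}\}\,dt\ge\eta/40 .
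\]
It now suffices to show that at good times
\begin{equation}\label{eq:local}
\E[\lambda_t\mid\cF_t]\,\delta_t\ge\Lambda^{-17}\cS_t .
\end{equation}

\emph{Step 3: small discrepancies.} Fix a good $t$ and write $\cS=\cS_t$. Lemma~\ref{lem:var} gives $\sigma_{\mu,t}+\sigma_{\nu,t}\le\Lambda^4(v_t+\cS)$. By Lemma~\ref{lem:check}(i),
\[
\delta_t\ge\Lambda^{-5}\min(1,\cS/v_t).
\]
Since $\lambda_t\ge v_t$, this proves \eqref{eq:local} when $\cS\le\Lambda v_t$.

\emph{Step 4: large discrepancies.} Suppose $\cS>\Lambda v_t$, and condition on $\cF_t$ from now on. Put $\theta=\Lambda^{-5}$ and $w=\Lambda^6/\cS$. From $\Lambda\sqrt D<\cS\le Cd$ we get $w\ge c/d\ge e^{-\Lambda}$ and $kD^{-1/2}\le C/\Lambda$. Let $\Delta\le D^{-1/2}$ be the time remaining in the current stage. We claim that
\begin{equation}\label{eq:short}
\QQ(\Delta\le2w\mid\cF_t)\ge\theta/4 .
\end{equation}
This gives $\E[\lambda_t\mid\cF_t]\ge\theta/(12w)$, which together with $\delta_t\ge\Lambda^{-5}$ proves \eqref{eq:local}. To prove the claim, we show that a longer stage tends to produce the event $\mathcal D$.

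Let $g=g_t$ and $E=\{g(X)\ge\cS/2\}$. We have $\E g(X)=\cS$ and $\E g(X)^2\le\sigma_{\nu,t}\cS\le2\Lambda^4\cS^2$. By Cauchy--Schwarz, $E$ has probability at least $1/(8\Lambda^4)\ge\theta$. Let $E_1$ be the event that $\QQ(E\mid\cF_{t'})\ge\theta/2$ for all $t'\ge t$. By optional stopping, $E_1$ has probability at least $\theta/2$.

For $t'\in[t+w,t+D^{-1/2}]$, apply Lemma~\ref{lem:replica} with $b=1-e^{-(t'-t)}\in[w/2,D^{-1/2}]$. Its threshold is at least $c\cS-C(\sqrt D+2\Lambda/w)\ge\cS/\Lambda$. Let $e_{t'}$ be the probability, given $\cF_{t'}$, that $E$ holds and $K_{t,t'}(X,Y)<\cS/\Lambda$, for a fresh $Y\sim\nu_{t'}$. The lemma gives $\E e_{t'}\le5e^{-\Lambda}$.

Let $E_2$ be the event that the times $t'$ in this interval with $e_{t'}>\theta/4$ have Lebesgue measure at most $w/4$. Two applications of Markov's inequality show that $E_2$ fails with probability at most $80e^{-\Lambda}/(\theta w)\le\theta/8$.

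Suppose $E_1$ and $E_2$ hold and $\Delta>2w$. Consider $t'\in[t+\Delta/2,t+\Delta)$. The integral of $v$ over a stage is at most one, so $v_{t'}>8/\Delta$ on a set of measure at most $\Delta/8$. Also $e_{t'}>\theta/4$ on a set of measure at most $\Delta/8$. On the remaining set, of measure at least $\Delta/4$, Lemma~\ref{lem:stages} and $E_1$ give
\[
\big(\E_{\mu_{t'}\otimes\mu_{t'}}K_{t,t'}^2\big)^{1/2}\le C\cS\Lambda^{-6},\qquad
(\nu_{t'}\otimes\nu_{t'})\big(K_{t,t'}\ge\cS/\Lambda\big)\ge\theta/4 .
\]
Lemma~\ref{lem:check}(ii), with a power of two $m\in[40/\theta,80/\theta]$, gives $\delta_{t'}\ge\Lambda^{-6}$ on this set. There we also have $\lambda_{t'}\ge1/\Delta$. Hence $J\ge\Lambda^{-6}/4$, and $\mathcal D$ occurs.

Since $t<\zeta'$, the event $\mathcal D$ has conditional probability less than $\Lambda^{-6}\le\theta/8$. So $\Delta\le2w$ with probability at least $\theta/2-\theta/8-\theta/8$, which is \eqref{eq:short}.
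\end{proof}

\section{Lower Bounds}\label{app:lower}

In each case we put a prior on alternatives. We then show that $n$ draws have nearly the same law under this mixture as under $p$.

\paragraph{Alternatives for (a) and (b).}
Let $p=1$. Let $\psi$ be smooth, supported in $(0,1)$ and odd about $1/2$, with $\int\psi^2=1$. Form $\lfloor d/R\rfloor$ disjoint groups of $R$ coordinates, and cut the cube of each group into $l^R$ equal cells. For a cell $z$ with integer position $(z_i)$, let $\Psi_z(x)=\prod_i\psi(lx_i-z_i)$, where $i$ runs over its group. With independent uniform signs $\omega_z$, put
\[
q_\omega=\prod_{\text{groups}}\Big(1+\alpha\sum_{z\text{ in the group}}\omega_z\Psi_z\Big),\qquad\alpha=C_3\eps/\sqrt d,\qquad l=\lfloor c\alpha^{-1/s}\rfloor .
\]
Here $R$ depends only on $s$. For small $c$ and $\eps$ we have $q_\omega\in\cP$ and $d\alpha^2\le1$.

Orthogonality gives $\|q_\omega-1\|_2^2\ge\lfloor d/R\rfloor\alpha^2$. The partial products form a martingale with fourth moments at most $(1+C\alpha^2)^d\le C$. Burkholder's inequality then gives $\|q_\omega-1\|_4^2\le Cd\alpha^2$. Since $\|f\|_1\ge\|f\|_2^3/\|f\|_4^2$, we get $\mathrm{TV}(q_\omega,p)\ge c\sqrt d\,\alpha\ge\eps$ for large $C_3$.

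\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take $R=1$. Then $q_\omega$ is a product, so any block draw can be simulated from one independent sample. For $n$ samples, the $\chi^2$ divergence of the mixture from the null satisfies
\[
1+\chi^2=\E_{\omega,\omega'}\prod_{j=1}^d\Big(1+\frac{\alpha^2}l\sum_{z\text{ in group }j}\omega_z\omega_z'\Big)^n\le\exp\Big(\frac{n^2\alpha^4d}{2l}\Big).
\]
Success therefore needs $n\ge c\sqrt{l/d}/\alpha^2$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take $R=\lceil2s\rceil+1$, so that $l^{R-1}\ge d$ for small $\eps$. We may assume $n\le\sqrt l/\alpha^2$. A coordinate draw \emph{visits} the cell of its group that contains the resulting point. A full sample visits one cell in each group.

Given the past, the signs are independent. The posterior mean $\bar\omega_z$ is the hyperbolic tangent of the sum of $\operatorname{artanh}(\alpha\Psi_z)$ over the $n_z$ earlier visits to $z$. Under the null these summands are conditionally symmetric and at most $C\alpha$ in absolute value. By Azuma's inequality and a union bound, $\bar\omega_z^2\le C\Lambda\alpha^2n_z$ for all cells at all times, except with probability $2ndl^Re^{-\Lambda}$.

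Under the mixture, the next draw has the law obtained by replacing $\omega$ with $\bar\omega$. Consider the Kullback--Leibler divergence of the uniform law from this one. For a coordinate draw it is at most $C\alpha^2l^{-1}\sum\bar\omega_z^2$, summed over one group. For a full sample it is at most $C\alpha^2l^{-R}\sum\bar\omega_z^2$, summed over all groups.

Each group has at most $n$ visits, and $dl^{-R}\le1/l$. So outside the exceptional event, both bounds are at most $C\Lambda\alpha^4n/l$. They are always at most $Cd\alpha^2\le C$. By the chain rule, the divergence of the whole transcript is at most
\[
C\Lambda\alpha^4n^2/l+Cn^2dl^Re^{-\Lambda}.
\]
The last term is negligible. By Pinsker's inequality, success needs $n\ge c\sqrt l/(\alpha^2\sqrt\Lambda)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(c)]
Let $\pi_+$ be a smooth positive density with $\int(2y-1)\pi_+(y)\,dy\ge0.99$, and let $\pi_-(y)=\pi_+(1-y)$. By the Gilbert--Varshamov bound, for large $d$ there is a subgroup $\mathcal C\subset\{\pm1\}^d$ with $M\ge2^{d/10}$ words and minimum distance at least $d/4$. Put
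\[
p(x)=\frac1M\sum_{z\in\mathcal C}\prod_j\pi_{z_j}(x_j),\qquad T_z(x)=\frac1d\sum_jz_j(2x_j-1),\qquad f_z=\vartheta(T_z).
\]
Here $\vartheta$ is smooth and nondecreasing, equal to $0$ below $0.8$ and to $1$ above $0.9$.

For $z\ne z'$ we have $T_z+T_{z'}\le3/2$, so the $f_z$ have disjoint supports. Reflections by words of $\mathcal C$ preserve $p$ and permute the $f_z$ transitively. So $\E_pf_z$ and $\E_pf_z^2$ do not depend on $z$, and both are at most $1/M$. Markov's inequality under the component $z$ gives $\E_pf_z\ge0.9/M$.

Pair up the words, and give the two words of each pair opposite random signs $\omega_z$. Then $q_\omega=p\,(1+3\eps\sum_z\omega_zf_z)$ is a density with $\mathrm{TV}(q_\omega,p)\ge\eps$. The first $r+1$ derivatives of $\sum_z\omega_zf_z$ in any one coordinate are at most $C/d$. Each complete conditional of $q_\omega$ is therefore that of $p$ times $1+O(\eps/d)$, in H\"older norm. In particular $p,q_\omega\in\cP$ for large $L$.

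For $n$ independent samples, the calculation in (a) gives $1+\chi^2\le\exp(81n^2\eps^4/M)$. This proves the bound for independent samples.

In the coordinate model, hand the test $n$ independent samples in advance. Answering its coordinate draws from $p$ in place of $q_\omega$ changes the transcript by at most $Cn\eps^2/d^2$ in Kullback--Leibler divergence. After this replacement, the transcript is a randomized function of the independent samples. If $n\le cd^2/\eps^2$, both divergences are small, and the test cannot succeed.
\end{proof}

\end{document}
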